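\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\def\R{\mathbf{R}}
\def\Z{\mathbf{Z}}
\def\Id{\mathrm{Id}}
\def\cC{\mathcal{C}}
\def\cE{\mathcal{E}}
\def\cI{\mathcal{I}}
\def\cN{\mathcal{N}}
\def\cR{\mathcal{R}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Ent}{Ent}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{remark}[lemma]{Remark}
\newtheorem{definition}[lemma]{Definition}
\newtheorem{Aassumption}{Assumption}
\newtheorem{Sassumption}{Assumption}
\renewcommand{\theAassumption}{A\arabic{Aassumption}}
\renewcommand{\theSassumption}{S\arabic{Sassumption}}

\begin{document}

\title{Error bounds in the whole H\"older scale for non monotone schemes
for Hamilton-Jacobi-Bellman equations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

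\begin{abstract}
We improve Warin's error bounds for almost monotone schemes for stationary, possibly
degenerate, Hamilton-Jacobi-Bellman equations in $\R^N$. The monotonicity defect no longer has
to vanish: it may contain a fixed multiple of the distance to the test function, with any factor
below half the discount rate. This threshold is optimal. We bound the error on both sides with
one exponent, an explicit function of the H\"older regularity of the data and of the solution.
The exponent is optimal at every regularity when the consistency error involves derivatives of
order two to four. As an application we construct schemes which keep the optimal rate of general
monotone schemes for Lipschitz data and solutions, and have any prescribed order for smooth
solutions.
\end{abstract}

\noindent{\bf Keywords:} Hamilton-Jacobi-Bellman equations, non monotone schemes, error bounds.
\vspace{2mm}

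\noindent{\bf MSC2020:} 49L25, 65N12, 65N15.

\section*{Introduction}

The value function of a discounted stochastic control problem solves
\begin{equation}\label{hjb}
F[u]:=\sup_{\alpha\in\mathcal A}\big\{-\tr[a^\alpha(x)D^2u]-b^\alpha(x)\cdot Du
+c^\alpha(x)u-f^\alpha(x)\big\}=0\quad\mbox{in }\R^N ,
\end{equation}
where $a^\alpha=\frac12\sigma^\alpha\sigma^{\alpha t}$ may degenerate and $c^\alpha\ge\lambda>0$.
For $0<h\le1$, a scheme is given by a nonempty closed set $X=X_h\subset\R^N$ (a grid, or $\R^N$
itself) and by numbers $S[v](x)=S(h,x,v(x),[v]_x)$, defined for $x\in X$ and for $v$ bounded and
continuous on $X$. We suppose that its consistency error on a smooth function $\phi$ is of order
$\sum_ih^{k_i}|D^i\phi|_0$, and that $u_h$ is a bounded function with $S[u_h]=O(h^r)$.

Stable and consistent monotone schemes converge \cite{BS91}. For Lipschitz data and solutions,
Krylov's shaking of the coefficients \cite{Kry00,BJ02} bounds $u-u_h$, and the switching systems
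of Barles and Jakobsen \cite{BJ05,BJ07} bound $u_h-u$ with a smaller exponent. Warin
\cite{War13} extended both bounds to schemes which are monotone up to a defect $Kh^p|\phi|_1$,
where $|\phi|_1$ is the Lipschitz norm. His main theorem reads
\begin{equation}\label{warin}
u-u_h\le C\big(h^{\min(p,r)}+h^{\min_i\frac{k_i}{i}}\big),\qquad
u_h-u\le C\big(h^{\min(p,r)}+h^{\min_i\frac{k_i}{3i-2}}\big).
\end{equation}
It requires a large discount rate and a finite approximation property of the controls. The same
asymmetry appears in recent work \cite{XY26}.

More is known for particular schemes. The rate $h^{1/2}$ holds for a class of Finite Difference
schemes \cite{Kry05}, and the rate $h^{1/4}$ for Semi Lagrangian schemes and piecewise constant
policies \cite{BJ02,DJ13,JPR19}. In two settings where the solution is smoother, Finite
Differences are known to be faster. Dong and Krylov \cite{DK06} obtain the rate $h$ for weakly
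nondegenerate equations with constant coefficients, and Krylov \cite{Kry12} obtains $h^{2/3}$ for
uniformly elliptic equations with $C^{1,1}$ coefficients in bounded domains. Among non monotone
methods, the filtered schemes \cite{FO13,BPR16} and the $\epsilon$ monotone schemes \cite{BFF15}
have a defect which tends to zero. Basti and Camilli \cite{BC26} go beyond this class with a
criterion that gives convergence but no rate.

In this paper we allow the larger defect $Kh^p|\phi|_1+\theta\sup_X|v-\phi|$ when a function $v$
is compared with a test function $\phi$. The constant $\theta<\lambda/2$ is independent of $h$.
Suppose that the data have H\"older regularity $\nu\in(0,2]$, with $\sigma^\alpha,b^\alpha$ at
least Lipschitz, and that $u$ has regularity $s\ge\nu$. Theorem \ref{main} states that for small
$h$
\begin{equation}\label{rate}
\sup_X|u-u_h|\le Ch^\gamma,\qquad
\gamma=\min\Big\{r,\ \frac{\beta p}{\beta+(1-s)_+},\ \min_i\frac{\beta k_i}{\beta+(i-s)_+}\Big\},
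\qquad\beta=\max(\nu,s-2).
\end{equation}
No ellipticity, no largeness of $\lambda$ and no estimate on $u_h$ is assumed. For $\nu=s=1$ this
replaces $k_i/(3i-2)$ by $k_i/i$ in \eqref{warin}. For $C^{1,1}$ data and solutions, and $i\ge2$,
the exponent doubles to $2k_i/i$. For example, with consistency error $h^2|D^4\phi|_0$ and
$p,r\ge2$, the two-sided exponents are as follows.
\begin{center}
\begin{tabular}{|l|c|c|c|c|}
\hline
data & $C^{0,1}$ & $C^{1,1}$ & $C^{1,1}$ & $C^{1,1}$\\
solution & $C^{0,1}$ & $C^{1,1}$ & $C^{2,1}$ & $C^{3,1}$\\ \hline
from \eqref{warin} or from consistency alone & $1/5$ & $1/5$ & $1$ & $2$\\
from \eqref{rate} & $1/2$ & $1$ & $4/3$ & $2$\\ \hline
\end{tabular}
\end{center}

The proof rests on two tools. The first is a smooth approximate subsolution whose margin
dominates the local oscillation of the residual of the mollified solution. Smoothing subsolutions
by convexity is Krylov's idea \cite{Kry00}. Shaking the coefficients, however, costs an error of
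first order, so we add a quadratic term as in Bernstein's method and estimate commutators as in
Friedrichs' lemma. The second tool is a version of the Crandall-Ishii lemma \cite{CIL92} in which
all derivatives of the test function are controlled. It comes from doubling the variables with a
probability measure in place of one point. Smoothed distances and entropy penalizations have been
used for equations posed on spaces of measures \cite{BEZ23,DS24}, and our exponential tilting is
that of nonlinear filtering and stochastic localization \cite{Eld13}.

Section 2 applies the theorem to schemes with truncated interpolation, and uses the defect
$\theta$ to build schemes of arbitrary order. Section 3 gives explicit examples on optimality.
Throughout, $C$ denotes constants independent of $h$, of $\alpha$ and of the smoothing scale.

\section{Main result}

We write $|\cdot|_0$ for the supremum norm on $\R^N$, $|\cdot|_X$ for the supremum norm on $X$,
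and $[\cdot]_t$ for the H\"older seminorm of exponent $t\in(0,1]$. If $s=n+t$ with $n$ an integer
and $0<t\le1$, then $\cC^s$ is the space with norm $|\phi|_s=\sum_{i\le n}|D^i\phi|_0+[D^n\phi]_t$.
Thus $\cC^1=C^{0,1}$ and $\cC^2=C^{1,1}$. The space $C_b^\infty$ consists of the bounded smooth
functions with bounded derivatives. We fix a smooth cutoff $0\le\zeta\le1$, supported in the unit
ball and equal to $1$ near the origin.

\begin{Aassumption}\label{A1}
We have $a^\alpha=\frac12\sigma^\alpha\sigma^{\alpha t}$, where $\sigma^\alpha$ has columns
$\sigma_1^\alpha,\dots,\sigma_P^\alpha$. For some $\nu\in(0,2]$ and all $\alpha$, with
$\bar\nu=\max(\nu,1)$,
\[
c^\alpha\ge\lambda>0,\qquad
|\sigma^\alpha|_{\bar\nu}+|b^\alpha|_{\bar\nu}+|c^\alpha|_\nu+|f^\alpha|_\nu\le K .
\]
\end{Aassumption}

The following result is classical, see \cite{BJ02}.

\begin{proposition}\label{wp}
Under \ref{A1}, equation \eqref{hjb} has a unique bounded continuous viscosity solution $u$. It
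belongs to $\cC^t$ whenever $0<t\le\min(\nu,1)$ and
$t\sup_\alpha(\frac12[\sigma^\alpha]_1^2+[b^\alpha]_1)<\lambda$.
\end{proposition}

\begin{Aassumption}\label{A2}
The solution $u$ belongs to $\cC^s$ for some $s\ge\nu$.
\end{Aassumption}

\begin{remark}
By Proposition \ref{wp}, \ref{A2} always holds after lowering $\nu$. A value $s>1$ is a real
restriction. The value $s=2$ holds for instance if $\nu=2$, $\lambda$ is large and
$\sup_\alpha\xi^ta^\alpha(x)\xi\ge|\xi|^2/C$ for all $x,\xi$ \cite{Kry80,Lio81}.
\end{remark}

\begin{definition}
The scheme $S$ is {\bf $\epsilon(p,K,\theta)$ monotone} if, for all $h$, $x\in X$, $v\in C_b(X)$
and $\phi\in C_b^\infty$ with $v(x)=\phi(x)$, and for each choice of sign,
\[
\pm(v-\phi)\ge0\mbox{ on }X\quad\Longrightarrow\quad
\pm\big(S[v](x)-S[\phi](x)\big)\le Kh^p|\phi|_1+\theta|v-\phi|_X .
\]
\end{definition}

We need three assumptions on the scheme. The exponents $p,r$ lie in $(0,\infty]$, with the
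convention $h^\infty=0$.

\begin{Sassumption}\label{S1}
$S$ is $\epsilon(p,K,\theta)$ monotone with $0\le\theta<\lambda/2$.
\end{Sassumption}

\begin{Sassumption}\label{S2}
There are a nonempty finite set $\cI$ of positive integers and real numbers $k_i>0$ such that
$|F[\phi]-S[\phi]|_X\le K\sum_{i\in\cI}h^{k_i}|D^i\phi|_0$ for all $h$ and $\phi\in C_b^\infty$.
\end{Sassumption}

\begin{Sassumption}\label{S3}
The function $u_h\in C_b(X)$ satisfies $|S[u_h]|_X\le Kh^r$.
\end{Sassumption}

\begin{remark}
The hypotheses of \cite{War13} imply ours with $X=\R^N$, $\nu=s=1$ and $\theta=0$. (The bound on
$|c^\alpha|_1$ is not listed there, but the results quoted there from \cite{BJ02,BJ05} assume
it.) We do not use the continuity of $S$, its behaviour under addition of constants, or the
finite approximation of the controls.
\end{remark}

Set $\cE=|u-u_h|_X<\infty$, $\theta_h=2\theta+Kh^p$ and
\[
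\cN(\psi)=|\psi-u|_0+h^r+h^p|\psi|_1+\sum_{i\in\cI}h^{k_i}|D^i\psi|_0 .
\]
The scheme enters the proof only through the next lemma.

\begin{lemma}\label{touch}
Assume \ref{A1} and \ref{S1}--\ref{S3}. Let $\psi\in C_b^\infty$, $M\in\R$ and $\eta\ge0$.
\begin{itemize}
\item[(a)] If $\pm(\psi+M-u_h)\ge0$ on $X$ with equality at $x$, then
$\pm F[\psi+M](x)\le\theta_h\cE+C\cN(\psi)$.
\item[(b)] If $\pm F[\psi]\le\eta$ in $\R^N$, then
$\lambda\sup_X\pm(u-u_h)\le\theta_h\cE+C\cN(\psi)+\eta$.
\end{itemize}
\end{lemma}

\begin{proof}
In (a), equality at $x$ gives $|M|\le\cE+|\psi-u|_0$. Hence
$|u_h-\psi-M|_X\le2\cE+2|\psi-u|_0$ and $|\psi+M|_1\le|\psi|_1+\cE+|\psi-u|_0$. We conclude by
applying \ref{S2}, \ref{S1} and \ref{S3} in turn.

In (b) the two signs are symmetric, so let $F[\psi]\le\eta$. We may suppose
$M_0=\sup_X(\psi-u_h)>0$. Given $\iota>0$, take $x_0\in X$ with $(\psi-u_h)(x_0)>M_0-\iota$, and
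set $\psi_\iota=\psi+\iota\zeta(\cdot-x_0)$. Then $\psi_\iota-u_h$ attains its maximum
$M_1>M_0$ over $X$ at some point $x$. By (a),
\[
-\theta_h\cE-C\cN(\psi_\iota)\le F[\psi_\iota-M_1](x)\le\eta+C\iota-\lambda M_0 .
\]
Let $\iota\to0$ and use $\sup_X(u-u_h)\le M_0+|\psi-u|_0$.
\end{proof}

We now regularize $u$. Fix a scale $0<\ell\le1$ and set
\[
\eta=\ell^\nu,\quad\tau=\ell^{\bar\nu},\quad
L^\alpha\psi=\tr[a^\alpha D^2\psi]+b^\alpha\cdot D\psi,\quad
g^\alpha=f^\alpha-c^\alpha u,\quad G^\alpha[\psi]=L^\alpha\psi+g^\alpha .
\]
Under \ref{A1} and \ref{A2} we have $|g^\alpha|_\nu\le C$. We often omit $\alpha$. For a bounded
Lipschitz function $\psi$, we define the distribution $L\psi$ by
\begin{equation}\label{weak}
\langle L\psi,\varphi\rangle=-\sum_{i,j}\int\partial_j(a_{ij}\varphi)\,\partial_i\psi
+\int\varphi\,b\cdot D\psi,\qquad\varphi\in W^{1,1}(\R^N).
\end{equation}
This expression is continuous on $W^{1,1}$. Inequalities between such distributions and bounded
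functions can therefore be tested against every nonnegative $\varphi\in W^{1,1}$. The next lemma
is a standard use of sup-convolutions, see \cite{CIL92,Ish95}.

\begin{lemma}\label{lip}
Assume \ref{A1} and \ref{A2}. There are a bounded Lipschitz function $U$ and a constant $C_0$
such that $T^\alpha:=G^\alpha[U]+C_0\eta\ge0$ as a distribution, for every $\alpha$. If $s\ge1$
then $U=u$. If $s<1$ then $|U-u|_0+\ell|DU|_0\le C\ell^s$.
\end{lemma}

\begin{proof}
Let $t=\min(s,1)$, $0<d\le1$, $\epsilon=d^{2-t}$ and
$u^d(x)=\sup_y\{u(y)-|x-y|^2/(2\epsilon)\}$. A maximizer $y$ satisfies $|x-y|\le Cd$, so that
$|u^d-u|_0+d|Du^d|_0\le Cd^t$. The function $u^d$ is semiconvex. At almost every $x$ it has a
second order expansion, with gradient $q=(y-x)/\epsilon$ and Hessian at least $-\Id/\epsilon$.
Take $Y>D^2u^d(x)$, and minimize over $\xi$ the expansion of
$u(y+z)\le u^d(x+\xi)+|x+\xi-y-z|^2/(2\epsilon)$. This gives
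\[
u(y+z)\le u(y)+q\cdot z+\tfrac12\min_\xi\big\{\xi^tY\xi+|z-\xi|^2/\epsilon\big\}+o(|z|^2).
\]
The minimum is a quadratic form in $z$. We write the subsolution inequality at $y$, bound the
form at $z=\sigma_l(y)$ by choosing $\xi=\sigma_l(x)$, and let $Y\to D^2u^d(x)$. We obtain
\[
G[u^d](x)\ge-C\big(d^2/\epsilon+d^{\min(\nu,1)}\big)\ge-Cd^{\min(\nu,1)} .
\]
The singular part of $D^2u^d$ is nonnegative, so this also holds in the sense of distributions.
If $s<1$, take $d=\ell$ and $U=u^d$. If $s\ge1$, let $d\to0$ in \eqref{weak}, using that
$Du^d\to Du$ weakly$*$ in $L^\infty$.
\end{proof}

Let $\rho$ be smooth, supported in the unit ball, with integral $1$ and with vanishing moments of
orders $1,\dots,\lceil s\rceil$. It may change sign. Set $\rho_\ell=\ell^{-N}\rho(\cdot/\ell)$
and $\tilde u=\rho_\ell*U$. Let $\omega_0$ be the uniform probability density on $B(0,\ell)$, and
$\omega_1$ the probability density proportional to $\exp(-\sqrt{1+|z|^2/\ell^2})$. Then
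\begin{equation}\label{weights}
\omega_0\le C\omega_1,\qquad\omega_1(z+z')\le e^{|z'|/\ell}\omega_1(z),\qquad
\omega_0*\omega_1\le C\omega_1 .
\end{equation}
Every log-concave probability density satisfies a Poincar\'e inequality \cite{Bob99}. By scaling,
for $j=0,1$ and $V\in C_b^\infty$,
\begin{equation}\label{poincare}
\int\omega_j\Big|V-\int\omega_jV\Big|^2\le C\ell^2\int\omega_j|DV|^2 .
\end{equation}
The usual estimates for mollifiers give $|\omega_1*U-U|_0\le C\eta$, because $\omega_1$ is even,
and
\begin{equation}\label{moll}
\begin{aligned}
|D^i(U-\tilde u)|_0&\le C\ell^{s-i}&&\mbox{for }0\le i\le\max(s,1),\\
|D^i\tilde u|_0+|D^i(\omega_1*U)|_0&\le C_i\,\ell^{-(i-s)_+}&&\mbox{for }i\ge0 .
\end{aligned}
\end{equation}
We introduce a vector valued function, with components $W_0=U-\tilde u,W_1,W_2,\dots$, and two
local energies:
\[
W=(U-\tilde u,\ \tau D\tilde u,\ \ell^2D^2\tilde u),\qquad
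\Gamma^2=\sum_n|\sigma^tDW_n|^2,\qquad\Lambda_j=(\omega_j*\Gamma^2)^{1/2}.
\]
The function $W$ does not depend on $\alpha$, whereas $\Gamma$ and $\Lambda_j$ do. Since
$\nu\le\min(s,2)$, \eqref{moll} gives
\begin{equation}\label{Wbound}
|W|_0+\ell|DW|_0\le C\eta .
\end{equation}

\begin{lemma}\label{comm}
Assume \ref{A1} and \ref{A2}. Let $j\in\{0,1\}$ and let $k$ be a smooth kernel with
$|k|+\ell|Dk|\le C\omega_j$ and $|\int zk(z)\,dz|\le C\tau$. For every bounded Lipschitz $\psi$,
\begin{equation}\label{comm1}
|L(k*\psi)-k*L\psi|\le C\big(\omega_j*|\sigma^tD\psi|^2\big)^{1/2}+C\ell|D\psi|_0 .
\end{equation}
Moreover
\begin{equation}\label{comm2}
\Big|L(k*U)+g\int k-k*T\Big|\le C(\eta+\Lambda_j).
\end{equation}
\end{lemma}

\begin{proof}
Fix $x$. In the integrals below the variable is $y$, and $k,\omega_j$ are evaluated at $x-y$. Put
\[
d=|x-y|/\ell,\qquad e_l=\sigma_l(x)-\sigma_l(y),\qquad
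\bar\sigma_l=\tfrac12(\sigma_l(x)+\sigma_l(y)).
\]
Then $|e_l|\le C\ell d$, and all moments of $d$ under $\omega_j$ are bounded. The matrix
$a(x)-a(y)$ is the symmetric part of $\sum_l\bar\sigma_le_l^t$. An antisymmetric matrix field
$B\in W^{1,1}$ satisfies $\sum_{i,m}\int\partial_mB_{im}\partial_i\psi=0$. So \eqref{weak} shows
that $R\psi:=(L(k*\psi)-k*L\psi)(x)$ equals
\[
-\sum_l\int\big(\operatorname{div}_y(ke_l)\,\bar\sigma_l+k\,(e_l\cdot D_y)\bar\sigma_l\big)
\cdot D\psi(y)+\int k\,(b(x)-b(y))\cdot D\psi(y).
\]
We have $|\operatorname{div}_y(ke_l)|\le C(1+d)\omega_j$ and
$|\bar\sigma_l-\sigma_l(y)|\le C\ell d$. The Cauchy-Schwarz inequality gives \eqref{comm1}. In
particular $|RW_0|\le C(\eta+\Lambda_j(x))$.

Next, for $t\in\{\nu,\bar\nu\}$ and $\varphi\in\cC^t$,
\begin{equation}\label{moment}
\Big|\int k\,(\varphi(x)-\varphi(y))\Big|\le C\ell^t|\varphi|_t .
\end{equation}
This is immediate if $t\le1$. If $t>1$ it follows from Taylor's formula and the bound on the
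first moment of $k$. Since $\tilde u$ is smooth,
\[
R\tilde u=\sum_l\int k\,e_l^tD^2\tilde u(y)\bar\sigma_l+\int k\,(b(x)-b(y))\cdot D\tilde u(y).
\]
Replacing $\bar\sigma_l$ by $\sigma_l(x)$ and $D\tilde u(y)$ by $D\tilde u(x)$ costs at most
$C\ell^2|D^2\tilde u|_0\le C\eta$. The drift term is then at most $C\tau|D\tilde u|_0\le C\eta$,
by \eqref{moment}. It remains to bound $\int k\,e_l\cdot V$, where
$V(y)=D^2\tilde u(y)\sigma_l(x)$. By the definition of $\Gamma$ and by \eqref{Wbound},
\[
\tau|V(y)|+\ell^2|DV(y)|\le C\big(\Gamma(y)+\eta d\big).
\]
Let $\bar V=\int\omega_jV$. Using \eqref{moment} for $\sigma_l$ and then \eqref{poincare},
\[
\Big|\int k\,e_l\cdot V\Big|\le C\tau|\bar V|+C\ell\Big(\int\omega_j|V-\bar V|^2\Big)^{1/2}
\le C\big(\eta+\Lambda_j(x)\big).
\]
As $U=W_0+\tilde u$, we get $|RU|\le C(\eta+\Lambda_j(x))$. Finally $LU=T-g-C_0\eta$, and
\eqref{moment} applied to $g$ gives \eqref{comm2}.
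\end{proof}

We can now build the smooth approximate subsolution $Z$, with its margin $\Theta^\alpha$.

\begin{proposition}\label{smooth}
Assume \ref{A1} and \ref{A2}. There is $Z\in C_b^\infty$ with $|Z-u|_0\le C\eta$ and
$|D^iZ|_0\le C_i\ell^{-(i-s)_+}$ for $i\ge0$, which has the following property. For every
$\alpha$ there is a function $\Theta^\alpha\ge0$ such that, for all $x,y\in\R^N$ and
$0<\delta\le1$, with $d=|x-y|/\ell$,
\begin{align}
G^\alpha[Z](x)&\ge e^{-d}\,\Theta^\alpha(y)-C\eta,\label{margin}\\
G^\alpha[\tilde u](x)-G^\alpha[\tilde u](y)&\le C(d+\delta)e^d\,\Theta^\alpha(y)+C\eta/\delta.
\label{osc}
\end{align}
The constants do not depend on $\delta$.
\end{proposition}

\begin{proof}
Lemma \ref{comm} applies with $j=0$ to $\rho_\ell$ and to the components of $\tau D\rho_\ell$ and
$\ell^2D^2\rho_\ell$. Hence
\[
LW_n=1_{\{n=0\}}T+k_n*T+r_n,\qquad|k_n|\le C\omega_0,\qquad|r_n|\le C(\eta+\Lambda_0),
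\]
where $k_0=-\rho_\ell$ and the other $k_n$ are these components. Definition \eqref{weak} gives
the product rule
\[
\langle L|W|^2,\varphi\rangle=2\sum_n\langle LW_n,W_n\varphi\rangle+\int\varphi\,\Gamma^2 .
\]
Take $\varphi=\omega_1(x-\cdot)$ and put $T_1=\omega_1*T\ge0$. Since $T\ge0$, \eqref{Wbound} and
\eqref{weights} give
\[
|\langle T,W_0\varphi\rangle|\le C\eta T_1(x),\qquad
\omega_1*|k_n*T|\le(\omega_1*|k_n|)*T\le CT_1,\qquad\omega_1*\Lambda_0\le C\Lambda_1 ,
\]
the last one by Jensen's inequality. Therefore
$\omega_1*L|W|^2\ge\Lambda_1^2-C\eta(T_1+\eta+\Lambda_1)$.

Lemma \ref{comm} also applies to $k=\omega_1$ with $j=1$. For $\psi=|W|^2$, the right hand side
of \eqref{comm1} is at most $C\eta(\Lambda_1+\eta)$. Thus, for some $C_1\ge1$ independent of
$\alpha$,
\[
L(\omega_1*|W|^2)\ge\Lambda_1^2-C_1\eta(T_1+\eta+\Lambda_1),\qquad
G[\omega_1*U]\ge T_1-C(\eta+\Lambda_1).
\]
We define
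\[
Z=\omega_1*U+\frac{\omega_1*|W|^2}{2C_1\eta},\qquad
\Theta=\frac{T_1}2+\frac{\Lambda_1^2}{4C_1\eta}.
\]
Then $G[Z]\ge\Theta+\Lambda_1^2/(4C_1\eta)-C(\eta+\Lambda_1)\ge\Theta-C\eta$. By \eqref{weights}
we have $e^{-d}\Theta(y)\le\Theta(x)\le e^d\Theta(y)$, and \eqref{margin} follows.

For \eqref{osc}, estimate \eqref{comm2} and Young's inequality give
\[
|G[\tilde u]-\rho_\ell*T|\le C(\eta+\Lambda_1)\le C\delta\Theta+C\eta/\delta .
\]
Moreover $|\rho_\ell(x-z)-\rho_\ell(y-z)|\le Cde^d\omega_1(y-z)$, so that
$\rho_\ell*T(x)-\rho_\ell*T(y)\le Cde^dT_1(y)$. These two estimates prove \eqref{osc}.

The bound on $|Z-u|_0$ follows from \eqref{Wbound}. For the derivatives, we first have
$|D^i(\omega_1*W_0^2)|_0\le C\ell^{2s-i}\le C\eta\,\ell^{-(i-s)_+}$. For $n\ge1$, Leibniz' rule
and the Landau-Kolmogorov inequality $|D^m\psi|_0\le C|\psi|_0^{1-m/i}|D^i\psi|_0^{m/i}$ give
\[
|D^i(W_n^2)|_0\le C|W_n|_0|D^iW_n|_0\le C\eta\,\ell^{-(i-s)_+}.
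\]
Together with \eqref{moll}, this bounds $D^iZ$.
\end{proof}

The last lemma is independent of the equation. We denote by $J^{2,-}w(y)$ the set of pairs
$(q,Y)$ such that $w(y+\xi)\ge w(y)+q\cdot\xi+\frac12\xi^tY\xi+o(|\xi|^2)$.

\begin{lemma}\label{doubling}
Let $\kappa,\varepsilon,\iota>0$, $v\in C_b(X)$, $M=\sup_Xv$, and let $w$ be continuous on $\R^N$
with $|w|_0\le\kappa$. There are $y\in\R^N$, $(q,Y)\in J^{2,-}w(y)$, a probability measure $\mu$
on $X$ and $\phi\in C^\infty(\R^N)$ such that, with $\hat x=(x-y)/\varepsilon$:
\begin{itemize}
\item[(a)] $\phi\ge v$ on $X$, with equality $\mu$-almost everywhere;
\item[(b)] $|D^i(\phi-M)(x)|\le C_i\kappa\varepsilon^{-i}(1+|\hat x|^2)$ for $i\ge0$, and
$\int e^{2|\hat x|}d\mu\le C$;
\item[(c)] $|q-\int D\phi\,d\mu|\le\iota$ and
$Y\ge\int\big(D^2\phi+\frac{3\varepsilon^2}{4\kappa}(D^2\phi)^2\big)d\mu-\iota\,\Id$.
\end{itemize}
The constants depend only on $N$ and $i$.
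\end{lemma}

\begin{proof}
By scaling and subtracting a constant we may suppose $\kappa=\varepsilon=1$ and $M=0$. Let $n_t$
be the centered Gaussian density with covariance $t\,\Id$, and let
$\Ent(m'|m)=\int m'\log(m'/m)\ge0$ be the relative entropy of two probability densities.

\emph{Step 1: the maximization.} Choose $x_0\in X$ with $v(x_0)\ge-1$. Set
$\varpi(y)=\iota'\sqrt{1+|y|^2}$, where $0<\iota'\le\iota$ is so small that $\varpi(x_0)\le1$.
For a probability measure $\mu$ on $X$ and $y\in\R^N$, define
\[
H(\mu,y)=\Ent\big(n_1*\mu\,|\,n_3(\cdot-y)\big),\qquad
\Phi(\mu,y)=\int v\,d\mu-H(\mu,y)-w(y)-\varpi(y).
\]
We have $\Phi(\delta_{x_0},x_0)\ge-C$. The inequality $\Ent(n_1*\mu\,|\,n_6(\cdot-y))\ge0$ gives
$H(\mu,y)\ge\frac1{12}\int|x-y|^2d\mu-C$. Along a maximizing sequence the points $y$ are thus
bounded and the measures are tight. Relative entropy is jointly lower semicontinuous for weak
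convergence, so $\Phi$ has a maximizer $(\mu,y)$. We move the origin to $y$. Then
$\int|x|^2d\mu\le C$ and
\[
c_0:=\int v\,d\mu-H(\mu,0)\in[-C,0].
\]

Put $m=n_1*\mu$, $\psi=\log(m/n_3)$ and $\phi=n_1*\psi+c_0$, so that $\int(v-\phi)\,d\mu=0$.
Jensen's inequality gives $-C(1+|z|^2)\le\log m(z)\le0$. Hence $|\psi(z)|\le C(1+|z|^2)$, which
proves the bounds on $D^i\phi$ in (b). Since $\log m+|z|^2/2$ is convex, we also have
$|D\psi(z)|\le C(1+|z|)$. This justifies the integrations by parts below.

Let $\mu'$ be a probability measure on $X$ with finite second moment, and $m'=n_1*\mu'$.
Splitting the logarithm in $H(\mu',\xi)$ gives
\begin{equation}\label{identity}
\int v\,d\mu'-H(\mu',\xi)=c_0+\int(v-\phi)\,d\mu'-\Ent(m'|m)
+\frac13\,\xi\cdot\!\int x\,d\mu'-\frac{|\xi|^2}6 .
\end{equation}
We shall also use that $\Ent(m'|m)=\int m\,\chi(m'/m-1)$, where $\chi(t)=(1+t)\log(1+t)-t$ is
convex and satisfies $0\le\chi(t)\le\frac12t^2+\frac12|t|^3$ for $t\ge-1$.

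\emph{Step 2: first variation.} Take $x\in X$, $\xi=0$ and $\mu'=(1-t)\mu+t\delta_x$. With
$\vartheta=n_1(\cdot-x)/m-1$, maximality and \eqref{identity} give
\[
(v-\phi)(x)\le\int m\,\chi(t\vartheta)/t .
\]
As $t\to0$ the integrand tends to $0$. By convexity it is at most $m\chi(\vartheta)$, whose
integral $\Ent(n_1(\cdot-x)|m)$ is finite. So $v\le\phi$ on $X$. Since $\int(v-\phi)\,d\mu=0$,
this proves (a).

From $m(z)\ge(2\pi)^{-N/2}\mu(B(x,1))e^{-(|z-x|+1)^2/2}$ we get
$\phi(x)\ge\log\mu(B(x,1))+|x|^2/6-C$. At a point where $\phi(x)=v(x)\le0$, this gives
$\mu(B(x,1))\le Ce^{-|x|^2/6}$. Partition $\R^N$ into equal cubes of diameter $1/2$. Each cube of
positive mass contains such a point, and summing over the cubes gives $\int e^{2|x|}d\mu\le C$.
This completes (b).

\emph{Step 3: second variation.} Let $\mathsf X$ be a random vector with law $\mu$, mean $\bar x$
and covariance $V$. Let $\mathsf Z$ be the sum of $\mathsf X$ and an independent standard
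Gaussian vector. Then $\mathsf Z$ has density $m$, and
$\mathbb E[\mathsf X|\mathsf Z]=\mathsf Z+D\log m(\mathsf Z)$ (Tweedie's formula). Set
$J=\int Dm\,Dm^t/m$. Since $\int Dm=0$ and $\int z\,Dm^t=-\Id$, the covariance matrices of
$\mathbb E[\mathsf X|\mathsf Z]$ and of $D\psi(\mathsf Z)=D\log m(\mathsf Z)+\mathsf Z/3$ are
respectively
\[
Q=V-\Id+J,\qquad\Sigma=J+\tfrac19V-\tfrac59\Id .
\]
In the same way,
\[
\int D\phi\,d\mu=\int m\,D\psi=\tfrac13\bar x,\qquad
\int D^2\phi\,d\mu=-\int Dm\,D\psi^t=\tfrac13\Id-J .
\]

For small $\xi$ take $\mu'=e_\xi\mu$, where $e_\xi(x)$ is proportional to $e^{\xi\cdot x/2}$. By
(b), $e_\xi=1+\frac12\xi\cdot(x-\bar x)+O(|\xi|^2)$ in $L^3(\mu)$. We have
$(m'/m)(\mathsf Z)=\mathbb E[e_\xi(\mathsf X)|\mathsf Z]$, and conditional expectation is a
contraction in $L^3$. Hence
\[
\Ent(m'|m)\le\tfrac18\xi^tQ\xi+O(|\xi|^3),\qquad
\int x\,d\mu'=\bar x+\tfrac12V\xi+O(|\xi|^2).
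\]
Also $\int(v-\phi)\,d\mu'=0$ by (a). So $\Phi(\mu',\xi)\le\Phi(\mu,0)$ and \eqref{identity} show
that
\[
(\bar x/3,Y_0)\in J^{2,-}(w+\varpi)(0),\qquad Y_0=\tfrac13V-\tfrac13\Id-\tfrac14Q .
\]
The formulas above give the identity
\[
Y_0-\int D^2\phi\,d\mu=\tfrac34J+\tfrac1{12}V-\tfrac5{12}\Id=\tfrac34\Sigma .
\]
Finally, for every vector $\xi$,
\[
D^2\phi(x)\xi=\int(z-x)\,n_1(z-x)\ \xi\cdot(D\psi(z)-\bar x/3)\,dz .
\]
The coordinates of $z-x$ are orthonormal for $n_1(z-x)\,dz$. Bessel's inequality, integrated with
respect to $\mu$, gives $\int|D^2\phi\,\xi|^2d\mu\le\xi^t\Sigma\xi$. Since $|D\varpi|\le\iota$
and $D^2\varpi\le\iota\,\Id$, we obtain (c).
\end{proof}

We combine Proposition \ref{smooth} and Lemma \ref{doubling} to obtain the main result.

\begin{theorem}\label{main}
Assume \ref{A1}, \ref{A2} and \ref{S1}--\ref{S3}. Let $\beta=\max(\nu,s-2)$ and
\[
\gamma=\min\Big\{r,\ \frac{\beta p}{\beta+(1-s)_+},\
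\min_{i\in\cI}\frac{\beta k_i}{\beta+(i-s)_+}\Big\}.
\]
For all $0<h\le1$ such that $Kh^p\le\frac12(\lambda-2\theta)$,
\[
|u-u_h|_X\le Ch^\gamma ,
\]
where $C$ depends only on $N,P,K,\lambda,\theta,\nu,s,\cI$ and $|u|_s$.
\end{theorem}

\begin{proof}
Take $\ell=h^{\gamma/\beta}$. By the definition of $\gamma$,
\[
\cR:=\ell^\beta+h^r+h^p\ell^{-(1-s)_+}+\sum_{i\in\cI}h^{k_i}\ell^{-(i-s)_+}\le Ch^\gamma .
\]
Since $\lambda-\theta_h\ge\frac12(\lambda-2\theta)$, it is enough to prove that
\begin{equation}\label{goal}
\lambda\sup_X\pm(u-u_h)\le\theta_h\cE+C\cR .
\end{equation}
If $s-2>\nu$, then $u$ is a classical solution and $|F[\tilde u]|_0\le C\ell^{s-2}$ by
\eqref{moll}. Lemma \ref{touch}(b) with $\psi=\tilde u$ gives \eqref{goal} for both signs. From
now on $\beta=\nu$, so that $\ell^s\le\eta\le\cR$.

\emph{The bound on $u-u_h$.} By \eqref{margin},
$F[Z]=\sup_\alpha\{c^\alpha(Z-u)-G^\alpha[Z]\}\le C\eta$. As $\cN(Z)\le C\cR$, Lemma
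\ref{touch}(b) gives the bound.

\emph{The bound on $u_h-u$.} Set
\[
u_+=2\tilde u-Z,\qquad v=u_h-u_+,\qquad w=2(u-\tilde u),\qquad M=\sup_Xv .
\]
Since $|u_+-u|_0\le C\eta$, it suffices to bound $\lambda M$, and we may suppose $M>0$. We apply
Lemma \ref{doubling} with $\kappa=\iota=C\ell^s\ge|w|_0$ and $\varepsilon=\delta\ell$. The
constant $\delta\in(0,1]$ is chosen below.

We first use the equation at $y$. The pair $(D\tilde u(y)+q/2,\ D^2\tilde u(y)+Y/2)$ belongs to
$J^{2,-}u(y)$. As $u$ is a supersolution, there is a control $\alpha$, fixed from now on, such
that
\[
\tr[a(y)Y]+b(y)\cdot q\le-2G[\tilde u](y)+\eta .
\]
Write $\xi=\sigma_l(y)$ and $\xi'=\sigma_l(x)$. Then $|\xi'-\xi|\le C\varepsilon|\hat x|$, and at
the point $x$
\[
\xi'^tD^2\phi\,\xi'\le\xi^tD^2\phi\,\xi+\frac{3\varepsilon^2}{4\kappa}|D^2\phi\,\xi|^2
+\Big(\frac{4\kappa}{3\varepsilon^2}+|D^2\phi|\Big)|\xi'-\xi|^2 .
\]
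By Lemma \ref{doubling}(b), the last term has $\mu$-integral at most $C\kappa$, and so has
$|b(x)-b(y)||D\phi(x)|$. Lemma \ref{doubling}(c) therefore gives
\begin{equation}\label{pde}
\int L\phi\,d\mu\le\tr[a(y)Y]+b(y)\cdot q+C\kappa\le-2G[\tilde u](y)+C\eta .
\end{equation}

We next use the scheme at each $x\in X$ where $\phi(x)=v(x)$. Let
\[
\psi_x=u_++\zeta\big((\cdot-x)/\varepsilon\big)(\phi-M)\in C_b^\infty .
\]
The function $\psi_x+M-u_+$ is a convex combination of $\phi$ and $M$, which both dominate $v$,
and it equals $\phi$ near $x$. So $\psi_x+M\ge u_h$ on $X$, with equality at $x$. Lemma
\ref{doubling}(b), Proposition \ref{smooth} and \eqref{moll} give
$\cN(\psi_x)\le C_\delta\cR(1+|\hat x|^2)$. Since $G[u_+]=2G[\tilde u]-G[Z]$, Lemma
\ref{touch}(a) yields
\[
c(x)(u_h-u)(x)\le L\phi(x)+2G[\tilde u](x)-G[Z](x)+\theta_h\cE+C_\delta\cR(1+|\hat x|^2).
\]
The left hand side is at least $\lambda M-C\eta(1+|\hat x|^2)$, by Lemma \ref{doubling}(b) with
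$i=0$. We integrate with respect to $\mu$ and use \eqref{pde}:
\[
\lambda M\le\int\big(2G[\tilde u](x)-2G[\tilde u](y)-G[Z](x)\big)\,d\mu(x)
+\theta_h\cE+C_\delta\cR .
\]
By \eqref{margin} and \eqref{osc} with $d=\delta|\hat x|$, the integral is at most
\[
\Theta(y)\int\big(C\delta e^{2|\hat x|}-e^{-|\hat x|}\big)\,d\mu+C\eta/\delta .
\]
We have $\int e^{2|\hat x|}d\mu\le C$, and so $\int e^{-|\hat x|}d\mu\ge1/C$ by Jensen's
inequality. These constants do not depend on $\delta$. For a small fixed $\delta$, the factor of
$\Theta(y)\ge0$ is therefore negative, and \eqref{goal} follows.
\end{proof}

\section{Some numerical schemes}

We begin with the truncated interpolation of \cite{War13}. Divide $\R^N$ into cubes of side
$\Delta x$, and let $X$ be the set of their Gauss Lobatto Legendre nodes, of a fixed degree. On
each cube, $\hat Iv$ is the Lagrange interpolant of $v$, truncated between the smallest and the
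largest nodal value in that cube. (Points on common faces are assigned to one cube.) We consider
\begin{equation}\label{interp}
S[v](x)=\sup_\alpha\Big\{\frac{v(x)-\Pi^\alpha\hat Iv(x)}{t}+c^\alpha(x)v(x)-f^\alpha(x)\Big\},
\end{equation}
where $t>0$ and $\Pi^\alpha\psi(x)$ is a convex combination of values of $\psi$ at a bounded
distance from $x$.

\begin{lemma}\label{interplemma}
Assume \ref{A1}. The equation $S[u_h]=0$ has a bounded solution. If $\Delta x/t\le Ch^p$, then
\ref{S1} holds with $\theta=0$, and replacing $\hat I\phi$ by $\phi$ changes $S[\phi]$ by at most
$Ch^p|D\phi|_0$.
\end{lemma}

\begin{proof}
Existence follows from a fixed point argument, as for other $\epsilon$ monotone schemes
\cite{BFF15}. The map $v\mapsto\inf_\alpha(\Pi^\alpha\hat Iv+tf^\alpha)/(1+tc^\alpha)$ preserves
the convex set $\{|v|_X\le K/\lambda\}$, which is compact for pointwise convergence. Each of its
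coordinates is a Lipschitz function of finitely many nodal values. The Schauder-Tychonoff theorem
gives a fixed point, and this solves the scheme.

If $\pm(v-\phi)\ge0$ on $X$, the truncation gives $\pm(\hat Iv-\phi)\le\sqrt N\Delta x|D\phi|_0$
in $\R^N$. Applying this to $v$ and to $\phi$ itself proves the other two claims.
\end{proof}

\subsection{A Semi Lagrangian scheme}

Following Camilli and Falcone \cite{CF95}, take $t=h$ and
\[
\Pi^\alpha\psi(x)=\frac1{2P}\sum_{l=1}^P\sum_\pm
\psi\big(x+hb^\alpha(x)\pm\sqrt{Ph}\,\sigma_l^\alpha(x)\big).
\]

\begin{proposition}
Assume \ref{A1} and \ref{A2} with $s\ge1$, and let $\Delta x=h^q$ with $q>1$. For small $h$,
every bounded solution of the scheme satisfies
\[
|u-u_h|_X\le C\big(h^{q-1}+h^{\beta/(\beta+(4-s)_+)}\big).
\]
\end{proposition}

\begin{proof}
Taylor's formula gives
$|t^{-1}(\Pi^\alpha\phi-\phi)-L^\alpha\phi|\le Ch\sum_{i=2}^4|D^i\phi|_0$. By Lemma
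\ref{interplemma}, Theorem \ref{main} applies with $p=k_1=q-1$, $k_2=k_3=k_4=1$ and $r=\infty$.
\end{proof}

For $\nu=s=1$ the second exponent is $1/4$. Warin obtained this value by a separate argument,
while \eqref{warin} gives $1/10$. For $\nu=2$ and $s=2,3,4$ the exponent is $1/2$, $2/3$ and $1$.

\subsection{A Finite Difference scheme}

We take differences along the columns of $\sigma^\alpha$ and along $b^\alpha$. This is
\eqref{interp} with $t=h^2/(P+1)$ and
\[
\Pi^\alpha\psi(x)=\frac1{P+1}\Big(\psi(x+h^2b^\alpha(x))
+\frac12\sum_{l=1}^P\sum_\pm\psi(x\pm h\sigma_l^\alpha(x))\Big).
\]
The diffusion may depend on $x$, which the Finite Difference scheme of \cite{War13} does not
allow.

\begin{proposition}
Assume \ref{A1} and \ref{A2} with $s\ge1$, and let $\Delta x=h^q$ with $q>2$. For small $h$,
every bounded solution of the scheme satisfies
\[
|u-u_h|_X\le C\big(h^{q-2}+h^{2\beta/(\beta+(4-s)_+)}\big).
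\]
\end{proposition}

\begin{proof}
Here $|t^{-1}(\Pi^\alpha\phi-\phi)-L^\alpha\phi|\le Ch^2(|D^2\phi|_0+|D^4\phi|_0)$. Theorem
\ref{main} applies with $p=k_1=q-2$, $k_2=k_4=2$ and $r=\infty$.
\end{proof}

\subsection{A corrected scheme of arbitrary order}

Let $X=\Delta x\,\Z^N$ and $L_h^\alpha v(x)=\sum_{y\in X}w_h^\alpha(x,y)(v(y)-v(x))$. The weights
are nonnegative, and for each $h$ their sums are bounded uniformly in $x$ and $\alpha$. We
suppose that, for some $\gamma_0>0$,
\begin{equation}\label{base}
\Delta x\le h^{\gamma_0},\qquad
|L_h^\alpha\phi-L^\alpha\phi|_X\le C\sum_{i=1}^4h^{i\gamma_0}|D^i\phi|_0 .
\end{equation}
Such operators exist for every equation satisfying \ref{A1}. Indeed multilinear interpolation has
error $C\Delta x^2|D^2\phi|_0$. With it, the Semi Lagrangian scheme satisfies \eqref{base} for
$\Delta x=h^{3/4}$ and $\gamma_0=1/4$, and the Finite Difference scheme for $\Delta x=h^{3/2}$
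and $\gamma_0=1/2$.

We correct $L_h^\alpha$ on a coarser grid, in the spirit of defect correction \cite{Ste78}. Fix
an integer $n\ge4$ and $R\ge1$, and let $H\in[Rh^{\gamma_0},2Rh^{\gamma_0}]$ be a multiple of
$\Delta x$. Let $\zeta_0$ be smooth and compactly supported, with
$\sum_{m\in\Z^N}\zeta_0(\cdot-m)=1$. Let $I_mv$ be the tensor Lagrange interpolant of $v$ on
$H(m+\{0,\dots,n-1\}^N)$. We define
\begin{equation}\label{corrected}
\mathcal Qv=\sum_m\zeta_0(\cdot/H-m)\,I_mv,\qquad
S[v]=\sup_\alpha\big\{-L_h^\alpha(v-\mathcal Qv)-L^\alpha\mathcal Qv+c^\alpha v-f^\alpha\big\}.
\end{equation}

\begin{proposition}\label{high}
Assume \ref{A1} and \eqref{base}. If $R$ is large enough, independently of $h$ and of the
regularity of $u$, the scheme \eqref{corrected} has a unique bounded solution $u_h$. Under
\ref{A2},
\[
|u-u_h|_X\le Ch^{\gamma_0s}\qquad\mbox{if }s=\nu\in(0,2]\mbox{ or }s\in\{4,5,\dots,n\}.
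\]
For every $s\in[\nu,4]$ the error is at most $Ch^{4\gamma_0\beta/(\beta+4-s)}$.
\end{proposition}

\begin{proof}
By scaling, $|D^i\mathcal Qv|_0\le CH^{-i}|v|_X$. So $B^\alpha=(L^\alpha-L_h^\alpha)\mathcal Q$
satisfies $|B^\alpha v|_X\le CR^{-1}|v|_X$. We fix $R$ with $CR^{-1}\le\lambda/4$. As
\[
S[v]=\sup_\alpha\{-L_h^\alpha v-B^\alpha v+c^\alpha v-f^\alpha\},
\]
\ref{S1} holds with $p=\infty$ and $\theta=\lambda/4$. For small $t>0$ the map $v\mapsto v-tS[v]$
is a contraction for $|\cdot|_X$, with ratio $1-3t\lambda/4$. This gives existence and
uniqueness.

The operator $\mathcal Q$ is local at the scale $H$ and reproduces polynomials of degree less
than $n$. Subtracting a Taylor polynomial, we get
$|D^i(\phi-\mathcal Q\phi)|_0\le CH^{j-i}|D^j\phi|_0$ for $i\le4\le j\le n$. Hence
\[
|S[\phi]-F[\phi]|_X\le\sup_\alpha|(L_h^\alpha-L^\alpha)(\phi-\mathcal Q\phi)|_X
\le Ch^{j\gamma_0}|D^j\phi|_0 .
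\]
So \ref{S2} holds with $\cI=\{j\}$ and $k_j=j\gamma_0$, for each $j=4,\dots,n$. We apply Theorem
\ref{main} with $j=4$ if $s\le4$, and with $j=s$ otherwise.
\end{proof}

\section{Explicit test cases}

\subsection{Optimality of the exponent}

\begin{proposition}\label{sharp}
Let $0<\nu\le\min(s,2)$, let $\cI\subset\{2,3,4\}$ contain $4$, and let $k_i>0$ for $i\in\cI$.
There are a linear equation in $\R^2$ satisfying \ref{A1} and \ref{A2}, and a monotone scheme
satisfying \ref{S1}--\ref{S3} with $\theta=0$ and $p=r=\infty$, such that
$|u-u_h|_X\ge h^\gamma/C$ for all $0<h\le1$.
\end{proposition}

\begin{proof}
For $n\ge0$ let $d_n=2^{-n}$, $A_n=d_n^{\beta+2-s}\le1$ and $B_n=A_n/d_n^2\ge1$. The $n$-th strip
is $\{|x_2-10n|<5\}$. Let $0\le\zeta_1\le1$ be smooth, supported in $(-5,5)$ and equal to $1$ on
$[-1,1]$. We consider $u-\frac12\sigma^2\partial_{11}u=f$, with
\[
\sigma=\sum_n\sqrt{2A_n}\,\zeta_1(x_2-10n),\qquad
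f=\sum_nd_n^\beta\cos(x_1/d_n)\,\zeta(x_2-10n).
\]
Then $\sigma\in C_b^\infty$, and $f\in\cC^\nu$ because $\beta\ge\nu$. The solution is
$u=f/(1+B_n)$ on the $n$-th strip and $0$ elsewhere. Its amplitude on that strip is at most
$d_n^s$, so $u\in\cC^s$.

Let $\Delta_d$ be the centered second difference in $x_1$ with step $d$. For $i=2,3,4$ we have
$|\Delta_d\phi-\partial_{11}\phi|\le Cd^{i-2}|D^i\phi|_0$. Let $i\in\cI$ attain the minimum in
$\gamma$.
\begin{itemize}
\item If $s<i$, take $t=1$ and the least $n$ with $d_n^{\beta+i-s}\le h^{k_i}$.
\item If $s\ge i$, take $t=h^{k_i}$ and $n=0$.
\end{itemize}
In both cases $tA_nd_n^{i-2}\le h^{k_i}$. The scheme, on $X=\R^2$, replaces $\partial_{11}$ by
$(1-t)\Delta_d+t\Delta_{2\pi d_n}$ on the $n$-th strip and by $\Delta_d$ elsewhere, with
$d=h^{k_4/2}$. It is monotone and satisfies \ref{S2}.

The function $\cos(x_1/d_j)$ is an eigenfunction of $-\Delta_d$ with eigenvalue in
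$[0,d_j^{-2}]$, and $\Delta_{2\pi d_j}$ annihilates it. So the scheme has an exact solution which
is, on each strip, $f$ times a constant in $(0,1]$. At the point $(0,10n)$,
\[
u_h-u\ge d_n^\beta\Big(\frac1{1+(1-t)B_n}-\frac1{1+B_n}\Big).
\]
This is at least $d_n^\beta/2$ in the first case and $t/4$ in the second. Both are at least
$h^\gamma/C$.
\end{proof}

\begin{remark}
Data smoother than $\cC^2$ do not improve the exponent. For $\nu=2$ the function $f$ above is the
infimum over $z\in\R^2$ of
\[
f^z(x)=|f|_0+\zeta(x-z)\big(f(z)+Df(z)\cdot(x-z)+C|x-z|^2-|f|_0\big).
\]
The example is thus also an equation \eqref{hjb}, with control $z$, whose data are bounded in
every $\cC^n$.
\end{remark}

\subsection{Optimality of the threshold on the defect}

Take $N=1$ and $F[v]=\lambda v$, so that $u=0$. On $X=h\Z$ let
$S[v](x)=\frac\lambda2(v(x)+v(x+h))$. This scheme satisfies \ref{S2} with $\cI=\{1\}$ and
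$k_1=1$, and it is $\epsilon(\infty,K,\lambda/2)$ monotone. It has the exact solution
$u_h(x)=\cos(\pi x/h)$, whose error is $1$. Theorem \ref{main} is therefore false for
$\theta=\lambda/2$.

\subsection{An order barrier when \boldmath$\theta=0$}

Take $N=1$, $F[v]=v-v'-f$ and $X=\Delta x\,\Z$ with $\Delta x\le1$. Let $S$ satisfy \ref{S2}, and
\ref{S1} with $\theta=0$. The function $\psi(x)=x(x-\Delta x)\zeta(x)$ is nonnegative on $X$ and
vanishes at $0$. Comparison with the test function $0$ gives $S[\psi](0)\le S[0](0)=-f(0)$,
whereas $F[\psi](0)=\Delta x-f(0)$. Hence $\Delta x\le C\max_ih^{k_i}$.

For this equation, a bound of the form \eqref{warin} or \eqref{rate} with $\theta=0$ is thus never
better than first order in the mesh size. On the other hand, the upwind scheme satisfies
\eqref{base} with $\Delta x=h$ and $\gamma_0=1/2$. By Proposition \ref{high}, its correction
\eqref{corrected} has error $O(\Delta x^{n/2})$ when $u\in\cC^n$.

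\end{document}
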